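\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\child}{\mathrm{child}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}
\title{A Short Proof of the Quadratic Time Bound for Convex Quadratic Optimization with Indicators Over Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Indicators Over Trees}
\institute{}
\maketitle

\begin{abstract}
Bhathena, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz proved that a quadratic optimization problem with $n$ indicator variables can be solved in $\mathcal{O}(n^2)$ time and memory if its Hessian is positive definite and is supported on a tree. We give a short, self-contained proof of this theorem. The difficulty is to conjugate a nonconvex piecewise quadratic function in linear time, and to show that at most two pieces are gained. We conjugate each piece twice: over its own interval, and over the whole line. Conjugates of the first kind have monotone differences, so one scan finds their envelope. Those of the second kind are polynomials squeezed between the first kind and that envelope, so they are its pieces. The algorithm and the bound on the number of pieces thus come from one argument, without common tangents, convex envelopes or Schur complements.

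\keywords{Quadratic optimization \and Indicator variables \and Dynamic programming \and Trees.}
\end{abstract}

\section{Introduction}
Let $Q\in\R^{n\times n}$ be symmetric and positive definite, and let $c,\lambda\in\R^n$. This paper concerns the mixed-integer quadratic problem
\begin{subequations}\label{eq:MIQP}
\begin{align}
\min_{x\in\R^n,\,z\in\{0,1\}^n}\qquad & \frac12x^\top Qx+c^\top x+\lambda^\top z\\
\text{s.t.}\qquad & x_i(1-z_i)=0, & i=1,\dots,n,
\end{align}
\end{subequations}
in the case where the nonzero off-diagonal entries of $Q$ form the edges of a tree. The variable $x_i$ may be nonzero only if the price $\lambda_i$ is paid. Problems of this form arise, for instance, when the states of a Gaussian hidden Markov model are estimated from data containing outliers~\cite{BFGK}.

The main theorem of Bhathena, Fattahi, G\'omez and K\"u\c{c}\"ukyavuz~\cite[Theorem~2]{BFGK} is that a parametric dynamic program solves Problem~\eqref{eq:MIQP} in $\mathcal{O}(n^2)$ time and memory. We prove the same bound for every tree, with no assumption on degrees, signs or ties. We keep their dynamic program and replace its conjugation subroutine, whose analysis takes up most of the original proof.

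\subsection{Related work}
For paths, Liu et al.~\cite{Liu} solved Problem~\eqref{eq:MIQP} in $\mathcal{O}(n^2)$ time by a shortest path computation. The extension to trees in~\cite{BFGK} rests on two facts about the conjugate of a parametric cost, which are proved separately. The bound on its number of pieces comes from an indexing function and a case analysis at breakpoints. Its computation in linear time uses feasible common tangents, and is justified by an induction over an auxiliary class of semi-consistent functions. Together these take six lemmas and a theorem with five internal claims~\cite[Sections~3.3--3.4]{BFGK}. A sequel~\cite{BFGK2} treats bounded treewidth, with a running time that also depends on volume growth and on a margin parameter.

Related dynamic programs are known for total variation on trees~\cite{KPR} and for box-constrained quadratic programs on forests. For the latter, Del Pia and Khajavirad~\cite{DK} obtain an $\mathcal{O}(n^2)$ bound by studying the contact sets and bridges of the convex envelope of a function with concave kinks. Their problem has no indicators. On the other hand, they allow indefinite matrices and prove strong polynomiality, which neither~\cite{BFGK} nor this paper addresses. Earlier, Gardiner and Lucet~\cite{GL} gave two algorithms for the convex envelope of a univariate piecewise quadratic function: a geometric sweep in linear time, and a dual method in quadratic time that conjugates the pieces separately.

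Our tools are borrowed. The recursion, the notion of consistency and the use of a stack are from~\cite{BFGK}. Conjugating each piece over its own interval is the idea of the dual method in~\cite{GL}. Our scan is the standard one for planar convex hulls~\cite{Andrew} and for lower envelopes of translated parabolas~\cite{FH}, and the monotonicity behind it is a simple case of increasing differences~\cite{Topkis}. The contribution is to combine restricted and unrestricted conjugates, as in Lemma~\ref{lem:key}, so that the standard scan proves both facts at once. No result from these papers is assumed below.

\subsection{Preliminaries and notations}
Arithmetic operations, comparisons and square roots of real numbers take unit time, and a real number takes unit memory. This is also the model of~\cite{BFGK}, where quadratic equations are solved in constant time.

The support graph $\supp(Q)$ has nodes $1,\dots,n$ and an edge $\{u,v\}$ whenever $u\ne v$ and $Q_{u,v}\neq0$. We root this tree and, as in~\cite{BFGK}, write $\child(u)$ for the neighbor of $u$ \emph{toward} the root. Labeling the nodes in reverse breadth-first order makes $n$ the root and gives $u<\child(u)$ for all $u<n$.

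Let $\one_\alpha$ be $0$ if $\alpha=0$ and $1$ otherwise. If $\lambda_i<0$, we may fix $z_i=1$, set the constant $\lambda_i$ aside, and continue with $\lambda_i=0$. We therefore assume $\lambda\ge0$. Taking $z_i=\one_{x_i}$ reduces Problem~\eqref{eq:MIQP} to minimizing
\[
F(x)=\frac12x^\top Qx+c^\top x+\sum_{i=1}^n\lambda_i\one_{x_i}.
\]
As $Q$ is positive definite, there are constants $\varepsilon>0$ and $C$ such that
\begin{equation}\label{eq:growth}
F(x)\ge\varepsilon\|x\|_2^2-C\qquad\text{for all }x\in\R^n.
\end{equation}

\section{Dynamic programming over trees}\label{sec:dp}
We eliminate the variables in the order $x_1,x_2,\dots$ Each node $u$ holds a univariate function, initially $g_u(\alpha)=\frac12Q_{u,u}\alpha^2+c_u\alpha$. Step $u$ forms
\begin{equation}\label{eq:phi}
f_u(\alpha)=g_u(\alpha)+\lambda_u\one_\alpha,\qquad
\phi_u(\beta)=\inf_{\alpha\in\R}\{f_u(\alpha)-\beta\alpha\},
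\end{equation}
and, if $u<n$, updates the function held by $v=\child(u)$:
\begin{equation}\label{eq:update}
g_v(\alpha)\leftarrow g_v(\alpha)+\phi_u(-Q_{u,v}\alpha).
\end{equation}
The function $g_u$ no longer changes once step $u$ begins. In the language of~\cite{BFGK}, $f_u$ is the parametric cost at $u$, and $-\phi_u$ is its Fenchel conjugate.

\begin{lemma}\label{lem:dp}
Let $F_u(x_u,\dots,x_n)=\inf_{x_1,\dots,x_{u-1}}F(x)$. At the start of step $u$,
\begin{equation}\label{eq:Fu}
F_u(x_u,\dots,x_n)=\sum_{w=u}^{n}\bigl(g_w(x_w)+\lambda_w\one_{x_w}\bigr)+\sum_{w=u}^{n-1}Q_{w,\child(w)}\,x_wx_{\child(w)},
\end{equation}
and $g_u(\alpha)\ge\varepsilon\alpha^2-C_u$ for all $\alpha$, where $C_u$ is a constant.
\end{lemma}
\begin{proof}
For $u=1$, \eqref{eq:Fu} is the definition of $F$. Suppose it holds for $u$. Evaluating it at $(\alpha,0,\dots,0)$ and using~\eqref{eq:growth} gives the bound on $g_u$. In particular, $\phi_u$ is finite. If $u<n$ and $v=\child(u)$, the only terms of~\eqref{eq:Fu} containing $x_u$ are $f_u(x_u)+Q_{u,v}x_ux_v$. Their infimum over $x_u$ is $\phi_u(-Q_{u,v}x_v)$, which is what~\eqref{eq:update} adds to $g_v(x_v)$. Hence \eqref{eq:Fu} holds for $u+1$.\qed
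\end{proof}

It remains to carry out each step in $\mathcal{O}(n)$ time. Section~\ref{sec:alg} begins with the one proposition that this requires. The main theorem is deduced from it in Section~\ref{sec:tree}, and the proposition is proved in Sections~\ref{sec:prop} and~\ref{sec:break}.

\section{Parametric algorithm}\label{sec:alg}
We store $g_u$ and $\phi_u$ in the following form. It relaxes~\cite[Definition~3]{BFGK}, in that the pieces need be neither convex nor distinct. Throughout, an interval stands for the set of real numbers in it.

\begin{definition}\label{def:consistent}
A function $g:\R\to\R$ is \textbf{consistent with $m$ breakpoints} if it is given by a list $-\infty=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=+\infty$ and polynomials $p_0,\dots,p_m$ of degree at most two, its pieces, such that for each $k$,
\[
p_k\ge g\ \text{ on }\R\qquad\text{and}\qquad p_k=g\ \text{ on }[\tau_k,\tau_{k+1}].
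\]
\end{definition}

The update~\eqref{eq:update} preserves this form.

\begin{lemma}\label{lem:sum}
Let $g$ and $\phi$ be consistent with $m$ and $m'$ breakpoints, and let $\rho\ne0$. Then $g(\alpha)+\phi(\rho\alpha)$ is consistent with at most $m+m'$ breakpoints, and can be computed in $\mathcal{O}(m+m'+1)$ time.
\end{lemma}
\begin{proof}
Divide the breakpoints of $\phi$ by $\rho$, reverse their order if $\rho<0$, and merge them with those of $g$, dropping repetitions. On each resulting interval, add the corresponding pieces of the two summands. This polynomial is at least $g(\alpha)+\phi(\rho\alpha)$ everywhere, with equality on the interval.\qed
\end{proof}

So does the transform~\eqref{eq:phi}. The next statement does the work of both Propositions~1 and~2 of~\cite{BFGK}.

\begin{proposition}\label{prop:conj}
Let $g$ be consistent with $m$ breakpoints, with $g(\alpha)\to+\infty$ as $|\alpha|\to\infty$. For a scalar $\lambda\ge0$, put $f(\alpha)=g(\alpha)+\lambda\one_\alpha$. Then
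\[
\phi(\beta)=\inf_{\alpha\in\R}\{f(\alpha)-\beta\alpha\}
\]
is consistent with at most $m+2$ breakpoints, and can be computed in $\mathcal{O}(m+1)$ time. For any given $\beta$, the infimum is attained, and a minimizer can be found in $\mathcal{O}(m+1)$ time.
\end{proposition}

\subsection{Tree graphs}\label{sec:tree}
Algorithm~\ref{alg:tree} performs the elimination and then substitutes backward.

\begin{algorithm}[ht]
\caption{Parametric algorithm over trees}\label{alg:tree}
\textbf{Input:} $c\in\R^n$, $\lambda\in\R^n_{\ge0}$, and a positive definite $Q$ whose support graph is a tree\\
\textbf{Output:} A minimizer $x^\star$ of $F$ and its cost
\begin{algorithmic}[1]
\State Label the nodes, and set $g_u(\alpha)\leftarrow\frac12Q_{u,u}\alpha^2+c_u\alpha$ for all $u$
\For{$u=1,\dots,n-1$}
\State Compute $\phi_u$ by Proposition~\ref{prop:conj}, and apply~\eqref{eq:update} by Lemma~\ref{lem:sum}
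\EndFor
\State Let $x_n^\star$ minimize $f_n(\alpha)$
\For{$u=n-1,\dots,1$}
\State Let $x_u^\star$ minimize $f_u(\alpha)+Q_{u,\child(u)}\,x^\star_{\child(u)}\,\alpha$
\EndFor
\State\Return $x^\star$ and $f_n(x_n^\star)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $Q$ is positive definite and $\supp(Q)$ is a tree, then Algorithm~\ref{alg:tree} yields an optimal solution of Problem~\eqref{eq:MIQP}, and the optimal cost, using $\mathcal{O}(n^2)$ time and memory.
\end{theorem}
\begin{proof}
We claim that at the start of step $u$, the functions $g_u,\dots,g_n$ are consistent and have at most $2(u-1)$ breakpoints in total. This is clear for $u=1$. Suppose it holds for some $u<n$. By Lemma~\ref{lem:dp}, Proposition~\ref{prop:conj} applies to $g_u$, so $\phi_u$ is consistent and has at most two more breakpoints than $g_u$. By Lemma~\ref{lem:sum}, $g_{\child(u)}$ stays consistent and gains at most as many breakpoints as $\phi_u$ has. Since $g_u$ leaves the count, the total grows by at most two. This proves the claim.

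Every function that occurs therefore has at most $2n$ breakpoints. By Proposition~\ref{prop:conj} and Lemma~\ref{lem:sum}, each elimination and each minimization takes $\mathcal{O}(n)$ time. The total time, and hence the memory, is $\mathcal{O}(n^2)$.

Finally, $x_n^\star$ minimizes $f_n=F_n$. For $u<n$, \eqref{eq:Fu} shows that $x_u^\star$ minimizes $F_u(\,\cdot\,,x_{u+1}^\star,\dots,x_n^\star)$, so $F_u(x_u^\star,\dots,x_n^\star)=F_{u+1}(x_{u+1}^\star,\dots,x_n^\star)$. Chaining these equalities gives $F(x^\star)=F_n(x_n^\star)=\inf F$.\qed
\end{proof}

\subsection{Properties of consistent functions}\label{sec:prop}
Let $g$, $\lambda$, $f$ and $\phi$ be as in Proposition~\ref{prop:conj}. Cut the real line into closed intervals at the breakpoints of $g$ and at $0$, and insert the singleton $\{0\}$ between the two intervals that meet at $0$. This gives intervals $I_1,\dots,I_N$, listed from left to right, with $N\le m+3$. We attach three functions $r_k$, $h_k$, $q_k$ to each of them.

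If $I_k=\{0\}$, all three are the constant $g(0)$. Otherwise, let $r_k$ be $\lambda$ plus the piece of $g$ on $I_k$, and write $r_k(\alpha)=a\alpha^2+b\alpha+d$. Since $r_k\ge g$, this polynomial tends to $+\infty$ in both directions, so $a>0$. Define
\begin{align*}
h_k(\beta)&=\min_{\alpha\in I_k}\{r_k(\alpha)-\beta\alpha\},\\
q_k(\beta)&=\min_{\alpha\in\R}\{r_k(\alpha)-\beta\alpha\}=d-\frac{(\beta-b)^2}{4a}.
\end{align*}
The formula for $h_k$ is valid for the singleton as well. For the other intervals, the minimum in $h_k$ is attained at the point of $I_k$ nearest to $(\beta-b)/(2a)$. Thus $h_k$ is continuous and has at most three explicit parts: it equals $q_k$ while $(\beta-b)/(2a)\in I_k$, and it is affine on either side of that range.

\begin{lemma}\label{lem:key}
The functions $h_k$ and $q_k$ have the following properties.
\begin{enumerate}
\item $\phi\le q_k\le h_k$ for every $k$, and $\phi=\min_k h_k$.
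\item If $k<l$, then $h_k-h_l$ is nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
If $I_k=\{0\}$, then $\phi\le f(0)=q_k=h_k$. Otherwise consistency gives $f\le g+\lambda\le r_k$ on all of $\R$, whence $\phi\le q_k\le h_k$. Conversely, every $\alpha$ lies in some $I_k$ with $r_k(\alpha)=f(\alpha)$, where we take the singleton if $\alpha=0$. Hence $f(\alpha)-\beta\alpha\ge\min_kh_k(\beta)$ for all $\alpha$, that is, $\phi\ge\min_kh_k$.

For the second statement, choose $\tau$ with $\max I_k\le\tau\le\min I_l$. Then
\[
h_k(\beta)+\beta\tau=\min_{\alpha\in I_k}\{r_k(\alpha)+\beta(\tau-\alpha)\}
\]
is nondecreasing in $\beta$, because $\tau-\alpha\ge0$ on $I_k$. Likewise $h_l(\beta)+\beta\tau$ is nonincreasing, because $\tau-\alpha\le0$ on $I_l$. Subtracting proves the statement.\qed
\end{proof}

\begin{example}
Take $g(\alpha)=\alpha^2/2$ and $\lambda>0$, so that the intervals are $(-\infty,0]$, $\{0\}$ and $[0,+\infty)$. The polynomials $q_1(\beta)=\lambda-\beta^2/2$ and $q_2=0$ cross twice. The functions $h_1(\beta)=\lambda-\min\{\beta,0\}^2/2$ and $h_2=0$ cross only at $-\sqrt{2\lambda}$. This is why the algorithm below compares the $h_k$, although it outputs the $q_k$.
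\end{example}

\subsection{Breakpoint algorithm}\label{sec:break}
For $k<l$, let $s_{kl}=\inf\{\beta\in\R: h_k(\beta)\ge h_l(\beta)\}\in[-\infty,+\infty]$, where $\inf\emptyset=+\infty$. Since $h_k-h_l$ is continuous and nondecreasing, for every real $\beta$ we have
\begin{equation}\label{eq:cross}
h_k(\beta)\le h_l(\beta)\ \text{ if }\beta\le s_{kl},\qquad\quad
h_k(\beta)\ge h_l(\beta)\ \text{ if }\beta\ge s_{kl}.
\end{equation}
The line splits into at most five known intervals, on each of which $h_k-h_l$ is a known polynomial of degree at most two. Solving one quadratic inequality on each of them gives $s_{kl}$ in $\mathcal{O}(1)$ time.

\begin{algorithm}[ht]
\caption{Breakpoint algorithm}\label{alg:scan}
\textbf{Input:} $g$ and $\lambda$ as in Proposition~\ref{prop:conj}\\
\textbf{Output:} The breakpoints and pieces of $\phi$
\begin{algorithmic}[1]
\State Form $h_k$ and $q_k$ for $k=1,\dots,N$, and let $\Pi$ be an empty list
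\For{$l=1,\dots,N$}
\While{$|\Pi|\ge2$ and the last two entries $j<k$ of $\Pi$ satisfy $s_{jk}\ge s_{kl}$}
\State Delete $k$ from $\Pi$
\EndWhile
\State Append $l$ to $\Pi$
\EndFor
\State With $\Pi=[k_1,\dots,k_M]$, set $\beta_0=-\infty$, $\beta_M=+\infty$ and $\beta_i=s_{k_ik_{i+1}}$ for $0<i<M$
\State\Return the piece $q_{k_i}$ on $[\beta_{i-1},\beta_i]$, for each $i$ with $\beta_{i-1}<\beta_i$
\end{algorithmic}
\end{algorithm}

\paragraph{Proof of Proposition~\ref{prop:conj}.}
Algorithm~\ref{alg:scan} appends each index once and deletes it at most once, so it runs in $\mathcal{O}(N)=\mathcal{O}(m+1)$ time.

When $k$ is deleted we have $s_{jk}\ge s_{kl}$, so every $\beta$ satisfies $\beta\le s_{jk}$ or $\beta\ge s_{kl}$. By~\eqref{eq:cross}, $h_k\ge\min\{h_j,h_l\}$ everywhere. As $j$ and $l$ have not been deleted at that moment, the minimum over the undeleted indices does not change. By Lemma~\ref{lem:key}, we therefore have $\phi=\min_ih_{k_i}$ at termination.

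An index $l$ is appended after two entries $j,k$ only if $s_{jk}<s_{kl}$, and deletions occur only at the end of $\Pi$. Hence $\beta_1<\dots<\beta_{M-1}$, and the returned intervals cover $\R$ from left to right. For $\beta\in[\beta_{i-1},\beta_i]$, applying~\eqref{eq:cross} to consecutive entries of $\Pi$ gives
\[
h_{k_1}(\beta)\ge\dots\ge h_{k_i}(\beta)\le\dots\le h_{k_M}(\beta).
\]
Thus $\phi=h_{k_i}$ on this interval. By Lemma~\ref{lem:key}, $\phi\le q_{k_i}\le h_{k_i}$ on $\R$. So the polynomial $q_{k_i}$ is at least $\phi$ everywhere, and equals $\phi$ on $[\beta_{i-1},\beta_i]$. This says that the output represents $\phi$ as a consistent function, with at most $M-1\le N-1\le m+2$ breakpoints.

Lastly, given $\beta$, find in $\mathcal{O}(N)$ time an index $k$ with the smallest $h_k(\beta)$, and the point $\alpha\in I_k$ at which $h_k(\beta)$ is attained. Since $f\le r_k$ on $I_k$, we get $f(\alpha)-\beta\alpha\le h_k(\beta)=\phi(\beta)$, so $\alpha$ is a minimizer.\qed

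\section{Conclusions}
The $\mathcal{O}(n^2)$ bound of~\cite{BFGK} follows from leaf elimination, a standard scan, and the two statements of Lemma~\ref{lem:key}. The order of the intervals makes the differences $h_k-h_l$ monotone, which gives the linear time per node. Consistency gives $\phi\le q_k\le h_k$, so each interval contributes at most one piece. The indicator enters only as the extra interval $\{0\}$, and positive definiteness only through the growth bound~\eqref{eq:growth}.

\begin{thebibliography}{9}

\bibitem{Andrew}
Andrew, A.M.: Another efficient algorithm for convex hulls in two dimensions. Information Processing Letters \textbf{9}(5), 216--219 (1979)

\bibitem{BFGK}
Bhathena, A., Fattahi, S., G\'omez, A., K\"u\c{c}\"ukyavuz, S.: A parametric approach for solving convex quadratic optimization with indicators over trees. Mathematical Programming (2025), doi:10.1007/s10107-025-02222-3. Numbering and comparisons refer to arXiv:2404.08178 (April 2024)

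\bibitem{BFGK2}
Bhathena, A., Fattahi, S., G\'omez, A., K\"u\c{c}\"ukyavuz, S.: Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103 (2026)

\bibitem{DK}
Del~Pia, A., Khajavirad, A.: Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595 (2026)

\bibitem{FH}
Felzenszwalb, P.F., Huttenlocher, D.P.: Distance transforms of sampled functions. Theory of Computing \textbf{8}, 415--428 (2012)

\bibitem{GL}
Gardiner, B., Lucet, Y.: Convex hull algorithms for piecewise linear-quadratic functions in computational convex analysis. Set-Valued and Variational Analysis \textbf{18}, 467--482 (2010)

\bibitem{KPR}
Kolmogorov, V., Pock, T., Rol\'inek, M.: Total variation on a tree. SIAM Journal on Imaging Sciences \textbf{9}(2), 605--636 (2016)

\bibitem{Liu}
Liu, P., Fattahi, S., G\'omez, A., K\"u\c{c}\"ukyavuz, S.: A graph-based decomposition method for convex quadratic optimization with indicators. Mathematical Programming \textbf{200}(2), 669--701 (2023)

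\bibitem{Topkis}
Topkis, D.M.: Minimizing a submodular function on a lattice. Operations Research \textbf{26}(2), 305--321 (1978)

\end{thebibliography}
\end{document}
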